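\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\1}[1]{\mathbf{1}_{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Rp}{\mathbb R_+}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the asymptotic laws of feature allocation models\\
with sublinear feature sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature allocation models describe collections of objects that may each carry several features. Di Benedetto, Caron and Teh introduced a non-exchangeable model in which the size of each feature grows like $n^{1/(1+\xi)}$ in the number $n$ of objects, while the proportions of features of each size follow a power law of index $\sigma$. Their proof of the power law uses Poisson approximation and convolutions of regularly varying functions, and requires $\xi>1-\sigma$. In this article, we give a short and elementary proof of all their asymptotic results. Deleting objects at random yields an exact formula for the generating function of the feature sizes, whose limit follows from Chebyshev's inequality and bounded convergence. The argument covers every $\xi\geq0$, as those authors conjectured, and needs no moment assumption. We also correct two constants in the original statements.
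\end{abstract}

\section{Introduction}

A feature allocation records which features are carried by each object of a sample, for example which authors have signed each article of an archive. The size of a feature is the number of objects that carry it. Three questions guide the choice of a model for such data: how fast a given feature grows, how many distinct features appear, and what proportion of them have size $r$.

For exchangeable models such as the stable Indian buffet process \citep{Teh2009}, the answers are well understood \citep{Broderick2012}. The proportions may follow a power law, but the size of a feature grows linearly with the sample size. \citet{DCT2020}, hereafter DCT, constructed a model that keeps the power law, of index $\sigma$, and has sublinear feature sizes, governed by a parameter $\xi$. Their main theorem is the asymptotic description of this model, stated as their Propositions~1--5.

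Most of the work in that theorem lies in the last two propositions, on the number of distinct features and on the power law. The size of a feature is a sum of Bernoulli variables with unequal parameters, and DCT approximate its distribution by a Poisson distribution. Their bound on the total error is negligible only if $\xi>1-\sigma$, and they conjectured that the power law holds without this condition.

Our aim is to prove the whole theorem without approximating any distribution. Keep each object independently with probability $p$. A feature of size $r$ remains visible with probability $1-(1-p)^r$, so the mean number of visible features encodes the generating function of the sizes. On the other hand, the retained objects follow a model of the same kind in which, by the law of large numbers, time runs at speed $p$. This multiplies the number of features asymptotically by $p^\sigma$. Comparing the two descriptions gives the limiting generating function $1-(1-s)^\sigma$, which is the power law.

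Section~\ref{sec:background} lists the textbook facts that we use and Section~\ref{sec:model} recalls the model. The results are stated in Section~\ref{sec:asymptotics} and compared with earlier work in Section~\ref{sec:discussion}. Complete proofs follow in the Supplementary Material.

\section{Background}\label{sec:background}

\subsection{Completely random measures}

Let $\rho$ be a non-zero measure on $(0,\infty)$ whose Laplace exponent
\[
\psi(t)=\int_0^\infty(1-e^{-\omega t})\,\rho(d\omega),\qquad t\geq0,
\]
is finite. Let $(\omega_j,\theta_j)_{j\geq1}$ be a Poisson point process on $(0,\infty)\times\Rp$ with mean measure $\rho(d\omega)d\theta$, and let $B=\sum_j\omega_j\delta_{\theta_j}$ be the associated completely random measure. We need two properties of Poisson processes \citep{Kingman1993}. \emph{Campbell's formula} gives, for measurable $f:\Rp\to\Rp$,
\begin{equation}\label{eq:campbell}
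\E\sum_{j\geq1}\big(1-e^{-\omega_jf(\theta_j)}\big)=\int_0^\infty\psi(f(\theta))\,d\theta .
\end{equation}
The \emph{marking theorem} says that if the points receive independent marks, the law of each mark depending only on its point, then the marked points form a Poisson process. Their numbers in disjoint measurable sets are therefore independent Poisson variables.

\subsection{Two classical limit theorems}

\emph{Kolmogorov's criterion} \citep[Section IV.3]{Shiryaev1996} states that if $X_1,X_2,\ldots$ are independent, $0<s_n\uparrow\infty$ and $\sum_i\Var(X_i)/s_i^2<\infty$, then $s_n^{-1}\sum_{i\leq n}(X_i-\E X_i)\to0$ almost surely.

The \emph{continuity theorem} for generating functions \citep[Section XI.6]{Feller1968} states that if $x_{n,r}\in[0,1]$ and $\sum_rx_{n,r}s^r\to\sum_rx_rs^r$ for all $s\in(0,1)$, then $x_{n,r}\to x_r$ for every $r$. Indeed, by dominated convergence, every limit point of $(x_{n,r})_r$ in the compact space $[0,1]^{\mathbb N}$ has generating function $\sum_rx_rs^r$.

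\section{Non-exchangeable feature allocation model}\label{sec:model}

The model of DCT depends on $\rho$ and on a parameter $\xi\geq0$. Put $T_0=0$ and, for $n\geq1$,
\[
T_n=n^{\frac1{1+\xi}},\qquad Y_n=n^{\frac{\xi}{1+\xi}},\qquad\Delta_n=T_n-T_{n-1}.
\]
The binary variable $z_{ij}$ indicates whether object $i$ carries feature $j$. Given $B$, these variables are independent, with
\begin{equation}\label{eq:model}
\Pr(z_{ij}=0\mid B)=\exp\big(-\omega_j\Delta_i\1{\theta_j\leq Y_i}\big).
\end{equation}
Thus object $i$ is exposed for a time $\Delta_i$ to the features located in $[0,Y_i]$. It is represented by the measure $Z_i=\sum_jz_{ij}\delta_{\theta_j}$. Note that
\begin{equation}\label{eq:delta}
0<\Delta_n\leq1,\qquad Y_n\Delta_n=n\Big(1-(1-1/n)^{\frac1{1+\xi}}\Big)\longrightarrow\frac1{1+\xi}.
\end{equation}
If $\xi>0$, then $Y_n\to\infty$ and $\Delta_n\to0$. If $\xi=0$, then $Y_n=\Delta_n=1$ and the objects are exchangeable.

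\section{Asymptotic Properties}\label{sec:asymptotics}

\subsection{Notations}

We write $x_n\sim y_n$ if $x_n/y_n\to1$ as $n\to\infty$. The statistics of interest are
\[
m_{n,j}=\sum_{i=1}^nz_{ij},\qquad m_n=\sum_{j\geq1}m_{n,j},\qquad K_n=\sum_{j\geq1}\1{m_{n,j}>0},\qquad K_{n,r}=\sum_{j\geq1}\1{m_{n,j}=r},
\]
that is, the size of feature $j$, the total size, the number of distinct features, and the number of features of size $r\geq1$. Let $\kappa=\int_0^\infty\omega\,\rho(d\omega)\in(0,\infty]$, which DCT denote by $\kappa(1,0)$. The propositions below are numbered as in their article.

\subsection{Asymptotic properties for an arbitrary L\'evy measure}

The first three results make no assumption on $\rho$. In particular, $\kappa$ may be infinite.

\begin{proposition}[number of features per object]\label{prop:object}
Let $\xi>0$. The variable $Z_n(\Rp)$ is Poisson with mean $Y_n\psi(\Delta_n)$, and this mean tends to $\kappa/(1+\xi)$.
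\end{proposition}

\begin{proposition}[total number of features]\label{prop:total}
Let $\xi>0$. Almost surely, $m_n/n\to\kappa/(1+\xi)$.
\end{proposition}

The next result is the sublinear growth for which the model was designed.

\begin{proposition}[number of objects per feature]\label{prop:size}
Given $B$, almost surely, for every $j\geq1$,
\[
\frac{m_{n,j}}{n^{1/(1+\xi)}}\longrightarrow
\begin{cases}
\omega_j&\text{if }\xi>0,\\
(1-e^{-\omega_j})\1{\theta_j\leq1}&\text{if }\xi=0.
\end{cases}
\]
\end{proposition}

Proposition~3 of DCT gives the limit $\omega_j$ for $\xi=0$ as well. This is a slip: the factor $1-e^{-\omega_j}$ appears in their own discussion of the exchangeable case.

\subsection{Asymptotic properties under regular variation}

For the last two results, DCT assume that, for some $\eta>0$ and as $t\to\infty$,
\begin{equation}\label{eq:dct}
\psi(t)\sim\eta\log t\quad(\sigma=0)\qquad\text{or}\qquad\psi(t)\sim\frac\eta\sigma\,t^\sigma\quad(0<\sigma<1).
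\end{equation}
We only use the following consequence of \eqref{eq:dct}: for some $\sigma\in[0,1]$,
\begin{equation}\label{eq:rv}
\lim_{t\to\infty}\frac{\psi(xt)}{\psi(t)}=x^\sigma\ \text{ for all }x>0,\qquad\text{and}\qquad a_n:=Y_n\psi(T_n)\to\infty .
\end{equation}
The second condition is automatic when $\xi>0$. Set
\[
c=\frac{\Gamma(\xi+1)\Gamma(\sigma+1)}{\Gamma(\sigma+\xi+1)}.
\]

\begin{proposition}[number of unique features]\label{prop:unique}
Let $\xi\geq0$ and assume \eqref{eq:rv}. Then $K_n\sim c\,a_n$ almost surely. In particular, under \eqref{eq:dct}, almost surely,
\[
K_n\sim
\begin{cases}
\dfrac{\eta}{1+\xi}\,n^{\frac{\xi}{1+\xi}}\log n&\text{if }\sigma=0,\\[3mm]
\eta\,\dfrac{\Gamma(\xi+1)\Gamma(\sigma)}{\Gamma(\sigma+\xi+1)}\,n^{\frac{\xi+\sigma}{1+\xi}}&\text{if }0<\sigma<1.
\end{cases}
\]
\end{proposition}

The factor $1/(1+\xi)$ in the first line is missing from Proposition~4 of DCT, whose proof evaluates the logarithm at $n$ instead of $T_n$.

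\begin{proposition}[power-law properties]\label{prop:power}
Let $\xi\geq0$ and assume \eqref{eq:rv}. Almost surely, for every $r\geq1$,
\[
\frac{K_{n,r}}{K_n}\longrightarrow q_r:=(-1)^{r-1}\binom{\sigma}{r}.
\]
For $\sigma<1$, the limit is $q_r=\dfrac{\sigma\,\Gamma(r-\sigma)}{r!\,\Gamma(1-\sigma)}$.
\end{proposition}

DCT state this result for $\xi>1-\sigma$, and its extension to all $\xi\geq0$ is their conjecture. Taking $r=1$ shows that their estimator $K_{n,1}/K_n$ of $\sigma$ is strongly consistent for every $\xi$. The extension matters in practice, as their fitted parameters satisfy $\xi+\sigma<1$ on two of their three real datasets.

\section{Discussion}\label{sec:discussion}

The only earlier proof that we know for $\xi>0$ is that of DCT. For Propositions~\ref{prop:unique} and~\ref{prop:power}, it combines Le Cam's inequality, a coupling of Poisson distributions, two-sided bounds on a step function, the asymptotics of all the derivatives of $\psi$, a lemma on convolutions of regularly varying functions from \citet{DCT2017}, and strong laws adapted from \citet{Gnedin2007}. Here all the estimates of means are replaced by Lemma~\ref{lem:thinning} below, which treats every $r$, $\xi$ and $\sigma$ at once, and the strong laws come from Kolmogorov's criterion. The Poisson approximation of DCT has an error bound of order $n^{1/(1+\xi)}\int\omega^2\rho(d\omega)$, against a main term of order $n^{(\xi+\sigma)/(1+\xi)}$. Dispensing with it removes both the condition $\xi>1-\sigma$ and the implicit use of a finite second moment.

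Our proofs of Propositions~\ref{prop:object} and~\ref{prop:size}, and the case $p=1$ of identity~\eqref{eq:identity}, are essentially those of DCT. For Proposition~\ref{prop:total}, they apply Kolmogorov's strong law to the variables $Z_i(\Rp)$. These are not independent, since objects share features, and we repair the argument by conditioning on $B$.

For exchangeable sampling, the limits $q_r$ go back to \citet{Karlin1967}; see \citet{Gnedin2007} and \citet{Schweinsberg2010} for partitions and \citet{Broderick2012} for features. These works proceed by Poissonisation and the analysis of Laplace transforms of regularly varying functions. We borrow from \citet{Gnedin2007} the device of counting the features of size at least $r$, whose number is monotone in $n$.

Subsampling is also an old idea. The power series that links the number of species in a sample of a different size to the frequency counts is due to \citet{Good1956}, and it is used in quantitative linguistics to read these counts off a vocabulary growth curve \citep[see][]{Debowski2023}. For $0<\sigma<1$, $(q_r)$ is the Sibuya distribution, which is known to be a fixed point of thinning followed by conditioning on a positive value \citep[see][]{Arratia2014}. What we add is the observation that subsampling does not require exchangeability: in model~\eqref{eq:model}, deleting object $i$ amounts to setting $\Delta_i$ to zero, so the subsample has an exact formula.

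\clearpage
\noindent{\large\textbf{Supplementary Material}}

\section{Proofs}

\subsection{Two lemmas}

The first lemma is a standard form of the strong law. It turns limits of means into almost sure limits.

\begin{lemma}[strong law]\label{lem:slln}
Let $S_n=X_1+\dots+X_n$, where the $X_i$ are independent, non-negative and satisfy $\Var(X_i)\leq\E X_i<\infty$. If $b_n\to\infty$ and $\E S_n/b_n\to\ell\in[0,\infty]$, then $S_n/b_n\to\ell$ almost surely.
\end{lemma}

\begin{proof}
Let $s_n=1+\E S_n$ and $s_0=1$. If $(s_n)$ is bounded, then $\ell=0$ and $(S_n)$ is almost surely bounded, by monotone convergence. Otherwise $s_n\uparrow\infty$ and
\[
\sum_{i\geq1}\frac{\Var(X_i)}{s_i^2}\leq\sum_{i\geq1}\frac{s_i-s_{i-1}}{s_is_{i-1}}=1,
\]
so $S_n/\E S_n\to1$ almost surely by Kolmogorov's criterion.
\end{proof}

The second lemma is the core of the argument. For $p\in(0,1]$, let
\[
F_n(p)=\sum_{r\geq1}\big(1-(1-p)^r\big)\,\E K_{n,r},\qquad\text{so that}\quad F_n(1)=\E K_n .
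\]

\begin{lemma}[subsampling]\label{lem:thinning}
Let $\xi\geq0$ and assume \eqref{eq:rv}. For every $p\in(0,1]$, we have $F_n(p)\leq a_n$ and $F_n(p)/a_n\to c\,p^\sigma$.
\end{lemma}

\begin{proof}
Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent Bernoulli variables with parameter $p$, independent of the model. Call a feature \emph{visible} if it is carried by some object $i\leq n$ with $\varepsilon_i=1$. We compute the mean number of visible features in two ways. Given $(z_{ij})$, a feature of size $r$ is visible with probability $1-(1-p)^r$, so the mean is $F_n(p)$. Given $B$ and $(\varepsilon_i)$, by \eqref{eq:model}, feature $j$ is visible with probability $1-e^{-\omega_jW_n(\theta_j)}$, where
\[
W_n(\theta)=\sum_{i=1}^n\varepsilon_i\Delta_i\1{\theta\leq Y_i}.
\]
This function vanishes for $\theta>Y_n$. Applying \eqref{eq:campbell} given $(\varepsilon_i)$ and substituting $\theta=uY_n$, we get
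\begin{equation}\label{eq:identity}
\frac{F_n(p)}{a_n}=\int_0^1\E\left[\frac{\psi(W_n(uY_n))}{\psi(T_n)}\right]du .
\end{equation}
The ratio in brackets lies in $[0,1]$, because $W_n\leq T_n$ and $\psi$ is increasing. Hence $F_n(p)\leq a_n$.

Fix $u\in(0,1)$ and write $W=W_n(uY_n)$. The indices $i$ with $Y_i<uY_n$ form an initial segment $\{1,\ldots,k_n\}$, with $k_n<n$. If $\xi>0$, they are the indices $i<nu^{(1+\xi)/\xi}$, so $T_{k_n}/T_n\to u^{1/\xi}$. If $\xi=0$, then $k_n=0$, and the same limit holds with the convention $u^{1/\xi}=0$. Now
\[
\E W=p\,(T_n-T_{k_n}),\qquad\Var(W)\leq\sum_{i=1}^n\Delta_i^2\leq T_n .
\]
By Chebyshev's inequality, $W/T_n\to x:=p(1-u^{1/\xi})>0$ in probability. So for $0<\delta<x$, with probability tending to one,
\[
\frac{\psi((x-\delta)T_n)}{\psi(T_n)}\leq\frac{\psi(W)}{\psi(T_n)}\leq\frac{\psi((x+\delta)T_n)}{\psi(T_n)} .
\]
The bounds tend to $(x\mp\delta)^\sigma$ by \eqref{eq:rv}, and therefore $\psi(W)/\psi(T_n)\to x^\sigma$ in probability. Bounded convergence, applied to the expectation and then to the integral in \eqref{eq:identity}, gives
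\[
\frac{F_n(p)}{a_n}\longrightarrow p^\sigma\int_0^1(1-u^{1/\xi})^\sigma\,du .
\]
The last integral equals $\xi\int_0^1v^{\xi-1}(1-v)^\sigma dv=c$ if $\xi>0$, and $1=c$ if $\xi=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:object}}

Mark the point $(\omega_j,\theta_j)$ with the sequence $(z_{ij})_{i\geq1}$. By the marking theorem, $Z_n(\Rp)$ is Poisson, and by \eqref{eq:campbell} its mean is $Y_n\psi(\Delta_n)$. As $t\downarrow0$, the quantity $(1-e^{-\omega t})/t$ increases to $\omega$, so $\psi(t)/t\to\kappa$ by monotone convergence. Since $\Delta_n\to0$, the limit follows from \eqref{eq:delta}.\qed

\subsection{Proof of Proposition \ref{prop:total}}

Given $B$, the variables $Z_i(\Rp)$ are independent, and each is a sum of independent Bernoulli variables. The conditional variance of $Z_i(\Rp)$ is thus at most its conditional mean $\lambda_i$, which is almost surely finite by Proposition~\ref{prop:object}. By Lemma~\ref{lem:slln}, applied given $B$ with $b_n=n$, it suffices to show that $\lambda_n\to\kappa/(1+\xi)$ almost surely, since the Ces\`aro means then have the same limit.

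We have $\lambda_n=\Delta_nH_{\Delta_n}(Y_n)$, where
\[
H_t(y)=\sum_{j:\,\theta_j\leq y}\frac{1-e^{-\omega_jt}}{t}\quad(t>0),\qquad H_0(y)=\sum_{j:\,\theta_j\leq y}\omega_j .
\]
For fixed $t$, the process $H_t$ is non-decreasing, with independent and identically distributed increments over unit intervals. By the usual strong law, which allows an infinite mean for non-negative variables, $H_t(y)/y$ tends almost surely to $\psi(t)/t$ if $t>0$, and to $\kappa$ if $t=0$. Moreover $H_t(y)$ is non-increasing in $t$. For $t>0$ and $n$ so large that $\Delta_n\leq t$, we therefore have
\[
Y_n\Delta_n\,\frac{H_t(Y_n)}{Y_n}\leq\lambda_n\leq Y_n\Delta_n\,\frac{H_0(Y_n)}{Y_n}.
\]
To conclude, let $n\to\infty$ using \eqref{eq:delta}, and then let $t\downarrow0$ along a sequence.\qed

\subsection{Proof of Proposition \ref{prop:size}}

Given $B$, the size $m_{n,j}$ is a sum of independent Bernoulli variables. As $i\to\infty$,
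\[
\frac{\E[z_{ij}\mid B]}{\Delta_i}=\frac{1-e^{-\omega_j\Delta_i}}{\Delta_i}\,\1{\theta_j\leq Y_i}
\]
tends to the limit in the statement, both for $\xi>0$ and for $\xi=0$. Since $\sum_{i\leq n}\Delta_i=T_n\to\infty$, the weighted average $\E[m_{n,j}\mid B]/T_n$ has the same limit. Apply Lemma~\ref{lem:slln} with $b_n=T_n$ for each $j$.\qed

\subsection{Proof of Proposition \ref{prop:unique}}

For $r\geq1$, let $\tau_{j,r}\in\{1,2,\ldots,\infty\}$ be the index of the $r$-th object that carries feature $j$. The number of features of size at least $r$ is
\[
L_{n,r}=\sum_{j\geq1}\1{m_{n,j}\geq r}=\sum_{i=1}^n\#\{j:\tau_{j,r}=i\}.
\]
For fixed $r$, the terms of the last sum count marked points in disjoint sets. They are therefore independent Poisson variables, and the $i$-th has mean at most $\E K_i\leq a_i<\infty$. Hence Lemma~\ref{lem:slln} applies to $S_n=L_{n,r}$ with $b_n=a_n$.

For $r=1$ we have $L_{n,1}=K_n$, and $\E K_n/a_n\to c$ by Lemma~\ref{lem:thinning} with $p=1$. So $K_n/a_n\to c$ almost surely. The explicit rates follow by inserting \eqref{eq:dct} in $a_n=Y_n\psi(T_n)$.\qed

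\subsection{Proof of Proposition \ref{prop:power}}

For $s\in(0,1)$, Lemma~\ref{lem:thinning} and the binomial series give
\[
\sum_{r\geq1}\frac{\E K_{n,r}}{a_n}\,s^r=\frac{F_n(1)-F_n(1-s)}{a_n}\longrightarrow c\,\big(1-(1-s)^\sigma\big)=c\sum_{r\geq1}q_rs^r .
\]
The coefficients on the left lie in $[0,1]$, so $\E K_{n,r}/a_n\to c\,q_r$ by the continuity theorem. Since $L_{n,r}=K_n-\sum_{1\leq k<r}K_{n,k}$, it follows that
\[
\frac{\E L_{n,r}}{a_n}\longrightarrow c\,\Big(1-\sum_{1\leq k<r}q_k\Big).
\]
By Lemma~\ref{lem:slln}, applied as in the previous proof, $L_{n,r}/a_n$ has the same limit almost surely. Therefore $K_{n,r}/a_n=(L_{n,r}-L_{n,r+1})/a_n\to c\,q_r$ almost surely for every $r$. Dividing by $K_n/a_n\to c>0$ completes the proof.\qed

\end{document}
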